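\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}

\title{On the Optimal Precision--Redundancy Relation\\
for Source Codes with Rational Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider codes for a fixed $m$-ary memoryless source whose
probabilities $p_i>0$ are replaced by fractions with a common $W$-bit
denominator. Reznik showed that redundancy $R$ is attained, along a
sequence $R\to0$, with $W\lesssim\eta\log_2(m/R)$, where $\eta=1/2$
for $m=2$ and $\eta=m/(m+1)$ for $m>2$. We show that the optimal
coefficient is $\eta=(m-1)/(2m)$, and we locate the additive term.
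Apart from rounding $W$ to an integer, every such source attains
\begin{equation*}
W\leqslant\frac{m-1}{2m}\log_2\frac{m}{4\pi e R}
+\frac1{2m}\sum_{i=1}^m\log_2\frac1{p_i}+b_m+o(1)
\end{equation*}
along a sequence $R\to0$. The least $b_m$ valid for all sources lies
between $-o(1)$ and $0.401+o(1)$ as $m\to\infty$, and we find it
exactly for $m=2,3$. The main step is the converse, which rests on a
bound of Minkowski--Hlawka type for badly approximable vectors. For a
random source having a density, $m\geqslant3$, and any given
sufficiently small $R$, the formula with $b_m=0$ is correct to within
$O(\log m/m)$ bits with probability $1-O(1/m)$.
\end{abstract}

\section{Introduction}
A code designed for a distribution $\hat p$ and applied to a source
with distribution $p$ spends $D(p\,||\,\hat p)$ extra nats per symbol.
Unlike the redundancy caused by a finite block size, this loss does
not vanish as the delay grows. It is present in practical arithmetic
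coders \cite{WNC}, which store the model as integer frequencies
$f_1,\ldots,f_m$ whose sum $t$ must fit in a $W$-bit register.

The relation between $W$ and this redundancy $R$ was studied by Reznik
\cite{Reznik07}. For a fixed source he obtained $R=O(1/t)$ for all
$t$. Using Diophantine approximations, he also obtained
$R=O(t^{-1-1/m})$ for infinitely many $t$, and $R=O(t^{-2})$ when
$m=2$. In the form $W\lesssim\eta\log_2(m/R)$, these bounds correspond
to $\eta=1$, $m/(m+1)$, and $1/2$.

Later work has mostly treated $t$ as given. Algorithms for choosing
the frequencies were offered by Reznik \cite{Reznik11}, Geiger and
B\"ocherer \cite{GB}, and Szewczyk \cite{Szewczyk}. The last paper
shows that the worst redundancy over all sources is exactly
$\ln\frac{t}{t-m+1}$. It also notes that for a fixed source the
quadratic expansion of the divergence gives $R=O(t^{-2})$, that is,
$\eta=1/2$. Adler, Tang, and Polyanskiy \cite{ATP} reach $\eta=1/2$
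uniformly in the source by using a nonlinear number format.

Combining the quadratic expansion with Dirichlet's theorem in dimension
$m-1$ already lowers $\eta$ to $(m-1)/(2m)$. That argument leaves open
an additive term depending on the source and on the alphabet, and this
term can be arbitrarily large. We therefore ask:
\begin{itemize}
\item {\em What is the best redundancy bound, constant included, that
every source satisfies for infinitely many denominators?}
\item {\em How many bits does a typical source need at a given small
redundancy, and how many more do the hardest sources need at their
best denominators?}
\end{itemize}
We find that the source enters the best bound only through the product
of its probabilities. For large alphabets, we find that the excess in
the second question is at most about $0.4$ bit and is asymptotically
nonnegative.

The last assertion requires vectors that are, at \emph{all} scales,
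almost as hard to approximate as a random vector is at one scale. The
classical lower bounds for approximation constants come from algebraic
number fields (see \cite{Cassels55} and the survey in \cite{Basalov}),
and they fall short by a factor exponential in $m$. Our Theorem~3 loses
only a factor linear in $m$. To our knowledge it is new. Its proof
combines the sieve of Peres and Schlag \cite{PS} with a count of
lattice points.

Section~2 gives the definitions and the results, and Section~3
discusses their meaning and their limits. The proofs, and the facts
that we quote from the geometry of numbers, are in Appendix~A.

\section{Definitions and Main Results}
A \emph{source} is a vector $p=(p_1,\ldots,p_m)$, $m\geqslant2$, with
all $p_i>0$ and $\sum_ip_i=1$. As in \cite{Reznik07}, we count only the
redundancy due to the approximation of $p$, and we measure it in nats.
We write
\begin{equation*}
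d=m-1,\qquad P=\prod_{i=1}^mp_i,\qquad
\|x\|_p^2=\sum_{i=1}^m\frac{x_i^2}{p_i}\,.
\end{equation*}
The Euclidean norm is $|\cdot|$, and $V_d$ is the volume of its unit
ball in $\RR^d$. The least redundancy available with a denominator
$t\geqslant m$ is
\begin{equation*}
R_p(t)=\min\Big\{D(p\,||\,f/t):\ f\in\Z^m,\ f_i\geqslant1,\
\sum_if_i=t\Big\}.
\end{equation*}
Limits in $t$ or $R$ are always taken with $m$ and $p$ (or the
distribution of $p$) fixed.

\subsection{Upper and Lower Bounds for Redundancy}
Our starting point is the following form of the well-known quadratic
expansion.
\begin{lemma}
If $\hat p$ is a distribution and
$\tau=\max_i|p_i-\hat p_i|/p_i<1$, then
\begin{equation*}
\frac{\|p-\hat p\|_p^2}{2(1+\tau)}\leqslant D(p\,||\,\hat p)
\leqslant\frac{\|p-\hat p\|_p^2}{2(1-\tau)}\,.
\end{equation*}
\end{lemma}

We first record what happens when the designer cannot choose $t$. This
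is an elementary computation of a covering radius, which for equal
weights is that of the lattice $A_{m-1}$ (cf.\ \cite{Reznik11}).
\begin{theorem}
Let $\chi_m=1$ for odd $m$ and $\chi_m=0$ for even $m$. For every
source,
\begin{equation*}
\limsup_{t\to\infty}\,t^2R_p(t)\leqslant
\frac18\Big(\sum_{i=1}^m\frac1{p_i}-\chi_m\Big),
\end{equation*}
with equality if $p_1,\ldots,p_m$ are linearly independent over
$\mathbb Q$.
\end{theorem}

When $t$ can be chosen, the answer involves the Euclidean constant of
simultaneous approximation,
\begin{equation*}
\theta_d=\sup_{\alpha\in\RR^d}\ \liminf_{q\to\infty}\
q\min_{a\in\Z^d}|q\alpha-a|^d .
\end{equation*}
The next two theorems are our main result. They replace Theorem~2 of
\cite{Reznik07}.

\begin{theorem}
Let $c_m=\frac12\,\theta_d^{2/d}$, and consider the inequality
\begin{equation}
R_p(t)<\frac{c}{(p_1\cdots p_m)^{1/(m-1)}\;t^{\,2+2/(m-1)}}\,.
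\label{eq:main}
\end{equation}
\begin{enumerate}
\item[(a)] If $c>c_m$, every source satisfies \eqref{eq:main} for
infinitely many $t$.
\item[(b)] If $0<c<c_m$, the sources that satisfy \eqref{eq:main} for
only finitely many $t$ are dense in the simplex.
\end{enumerate}
In particular, $c_2=1/10$ and $c_3=1/\sqrt{23}$.
\end{theorem}
Part (b) applies in every neighborhood. Hence $c_mP^{-1/d}$ is the
smallest continuous function of $p$ that can serve as the constant in
such a bound. It remains to find the size of $c_m$. Let $\Delta_m$ be
the largest density of a lattice packing of balls in $\RR^m$.

\begin{theorem}
For every $m\geqslant2$,
\begin{equation}
\frac1{80\,m}\leqslant V_d\,\theta_d\leqslant2^{m-1}\Delta_m .
\label{eq:theta}
\end{equation}
Consequently, as $m\to\infty$,
\begin{equation}
(1-o(1))\,\frac{m}{4\pi e}\leqslant c_m\leqslant
(1.744+o(1))\,\frac{m}{4\pi e}\,.
\label{eq:cm}
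\end{equation}
\end{theorem}
The upper bound in \eqref{eq:theta} is a classical argument of
Minkowski's type, and the lower bound is the new part. For comparison,
take a number field of degree $m$ with a real embedding and
discriminant $\mathcal D$. The usual argument (norms of nonzero
integers are at least $1$ in absolute value, followed by the inequality
of means) gives $\theta_d\geqslant d^{d/2}|\mathcal D|^{-1/2}$. The
resulting bound for $V_d\theta_d$ is
$(2\pi e/|\mathcal D|^{1/m})^{m/2}e^{o(m)}$. This is exponentially
small for every choice of fields, because
$|\mathcal D|^{1/m}>22.3>2\pi e$ for large $m$ \cite{Odlyzko}.

\subsection{Precision and Memory versus Redundancy}
The smallest register width that permits redundancy $R$ is
$W=\lceil w_p(R)\rceil$, where
\begin{equation*}
w_p(R)=\log_2\min\{t:\ R_p(t)\leqslant R\}.
\end{equation*}
We compare it with the explicit quantity
\begin{align}
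w^*_p(R)&=\frac1m\log_2\frac{m}{V_d\,(2R)^{d/2}P^{1/2}}\nonumber\\
&=\frac{m-1}{2m}\log_2\frac{m}{4\pi eR}
+\frac1{2m}\sum_{i=1}^m\log_2\frac1{p_i}
+O\Big(\frac{\log m}{m}\Big).\label{eq:wstar}
\end{align}
The last term comes from Stirling's formula and depends on $m$ alone.

\begin{corollary}
Let $\beta_m=\frac1m\log_2(V_d\theta_d/m)$. For every nonempty open set
$\mathcal O$ of sources,
\begin{equation*}
\sup_{p\in\mathcal O}\ \liminf_{R\to0}\,
\big(w_p(R)-w^*_p(R)\big)=\beta_m .
\end{equation*}
For all $m\geqslant2$,
\begin{equation*}
-\frac{\log_2(80m^2)}{m}\leqslant\beta_m\leqslant\frac12-\frac1m\,,
\end{equation*}
and $\beta_m\leqslant0.401+o(1)$ as $m\to\infty$. Moreover,
$\beta_2=-\frac14\log_25$ and
$\beta_3=\frac13\log_2\frac{2\pi}{3\sqrt{23}}$.
\end{corollary}
The constant $b_m$ of the abstract is $\beta_m$ plus the last term of
\eqref{eq:wstar}.

Like Corollary~2 of \cite{Reznik07}, this statement concerns a sequence
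of favorable values of $R$. Our last theorem concerns a prescribed $R$.
It adapts to the divergence the method used for smallest denominators
by Artiles and by Marklof (see \cite{Marklof}).

\begin{theorem}
Let $m\geqslant3$, and let $p$ be drawn from a distribution that has a
density on the simplex. For every $\lambda>0$,
\begin{equation*}
\limsup_{R\to0}\ \Pr\Big\{\big|w_p(R)-w^*_p(R)\big|>\frac\lambda m\Big\}
\leqslant3\cdot2^{-\lambda}.
\end{equation*}
\end{theorem}

The total memory $M=mW$ thus grows as $\frac{m-1}{2}\log_2(1/R)$. By a
standard volume argument (cf.\ \cite[Remark~8]{ATP}), no other number
format has a smaller leading term. Indeed, by Pinsker's inequality one
stored distribution serves a set of sources of volume $O(R^{d/2})$.
Serving a set of fixed positive volume therefore requires
$M\geqslant\frac d2\log_2(1/R)-O(1)$.

\section{Conclusions}
With a free choice of the denominator, the optimal coefficient in the
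precision--redundancy relation is $(m-1)/(2m)$. This is half of the
coefficient in \cite{Reznik07} for binary sources and less than half
for all larger alphabets. The advantage of small alphabets observed
there is genuine, since the optimal coefficient rises from $1/4$
toward $1/2$.

The choice of $t$ also reduces the cost of rare symbols. For prescribed
denominators the constant is governed by the arithmetic mean of the
numbers $1/p_i$ (Theorem~1). For the best denominators it is governed
by their geometric mean (Theorem~2).

Two limitations should be stated. First, the results are asymptotic in
$R$, and we give neither a rate of convergence nor an efficient search
for $t$. Second, we do not evaluate $c_m$ for $m\geqslant4$, and a gap
of $0.401$ bit remains for large $m$. By \eqref{eq:theta}, every
improvement of the sphere packing exponent (see \cite{Zubrilina} for
recent progress) narrows this gap, and the gap vanishes if
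$\Delta_m=2^{-m+o(m)}$. Conversely, raising our lower bound for
$\beta_m$ to any positive constant would give lattice packings
exponentially denser than the known ones \cite{Klartag,AGZ}.

\appendix
\section{Proofs}

\subsection*{Lemma 1 and Theorem 1}
Put $x_i=(\hat p_i-p_i)/p_i$. Since $\sum_ip_ix_i=0$,
\begin{equation*}
D(p\,||\,\hat p)=\sum_ip_i\big(x_i-\ln(1+x_i)\big)
=\sum_ip_ix_i^2\int_0^1\frac{u\,du}{1+ux_i}\,.
\end{equation*}
The bound $|ux_i|\leqslant\tau$ now gives Lemma~1.

Let $g_p(t)=\min\{\|f-tp\|_p^2: f\in\Z^m,\ \sum_if_i=t\}$. The vector
$z$ of fractional parts of $tp$ has an integer sum $k$. The vertices of
the polytope $\{z\in[0,1]^m:\sum_iz_i=k\}$ are the $0/1$ vectors with
sum $k$. So $z$ is the mean of a random such vector $v$, and
\begin{align*}
g_p(t)\leqslant\mathbb E\|v-z\|_p^2
&=\sum_i\frac{\frac14-(z_i-\frac12)^2}{p_i}\\
&\leqslant\sum_i\frac1{4p_i}-\Big(k-\frac m2\Big)^2
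\leqslant\frac14\Big(\sum_i\frac1{p_i}-\chi_m\Big),
\end{align*}
where we used the Cauchy--Schwarz inequality.

In particular $g_p$ is bounded. Its minimizers therefore satisfy
$f/t\to p$ and have positive entries for large $t$. Hence
$R_p(t)\to0$, and by Pinsker's inequality the minimizers for $R_p(t)$
also satisfy $f/t\to p$. Applying Lemma~1 to both minimizers gives
\begin{equation}
R_p(t)=(1+o(1))\,\frac{g_p(t)}{2t^2}\,.\label{eq:Rg}
\end{equation}
This proves the inequality in Theorem~1.

For the equality, take $k=\lfloor m/2\rfloor$ and
$z^*_i=\frac12+(k-\frac m2)p_i$. Every $v\in\Z^m$ with sum $k$
satisfies
\begin{equation*}
\|v-z^*\|_p^2=\sum_i\frac{(v_i-\frac12)^2}{p_i}-\Big(k-\frac m2\Big)^2
\geqslant\frac14\Big(\sum_i\frac1{p_i}-\chi_m\Big).
\end{equation*}
If the $p_i$ are linearly independent over $\mathbb Q$, then so are
$1,p_1,\ldots,p_d$. By Kronecker's theorem, $tp\to z^*$ modulo $\Z^m$
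along a sequence $t\to\infty$, and the equality follows from
\eqref{eq:Rg}.\qed

\subsection*{Theorem 2}
We write points of $\RR^m=\RR\times\RR^d$ as $(x_0,x)$. Let $X$ be the
space of lattices of covolume $1$ in $\RR^m$, and let $\mu$ be its
$\mathrm{SL}_m(\RR)$-invariant probability measure. For $y\in\RR^d$ and
$s\in\RR$, define
\begin{equation*}
u_y(x_0,x)=(x_0,\,x+x_0y),\qquad a_s(x_0,x)=(e^{-ds}x_0,\,e^sx).
\end{equation*}
Then $a_su_y=u_{e^{ms}y}\,a_s$. We use two known results.

\begin{fact}[Hurwitz \cite{Hurwitz}; Davenport and Mahler \cite{DM}]
$\theta_1=1/\sqrt5$ and $\theta_2=2/\sqrt{23}$.
\end{fact}

\begin{fact}[equidistribution of expanding horospheres \cite{KM}]
Let $\Lambda\in X$, and let $y$ be a random vector with a density on
$\RR^d$. As $s\to\infty$, the law of $a_su_y\Lambda$ converges weakly
to $\mu$.
\end{fact}

For $\Lambda\in X$, put
\begin{equation*}
\kappa(\Lambda)=\lim_{T\to\infty}\inf\big\{|x_0|\,|x|^d:\
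(x_0,x)\in\Lambda,\ |x_0|\geqslant T\big\}.
\end{equation*}
Then $\kappa(a_s\Lambda)=\kappa(\Lambda)$ and
$\theta_d=\sup_y\kappa(u_y\Z^m)$. The next lemma is a local form of
Davenport's theorem \cite{Davenport} that approximation constants are
extrema over all lattices.

\begin{lemma}
For any $\Lambda,\Lambda'\in X$ and $0<\eps<1$ there is a $y$ with
$|y|<\eps$ and $\kappa(u_y\Lambda)\geqslant(1-\eps)\kappa(\Lambda')$.
\end{lemma}
\begin{proof}
By one step of Gaussian elimination, every $g\in\mathrm{SL}_m(\RR)$
near the identity factors as $g=u_zh$, where
$h(x_0,x)=(bx_0+\langle v,x\rangle,\,Bx)$. As $g$ tends to the
identity, $z\to0$, $b\to1$, and $B\to I$. Choose an open neighborhood
$U$ of the identity on which $|z|<\eps/2$ and
$b\,|Bx|^d\geqslant(1-\eps)|x|^d$ for all $x$.

For such $h$ we have
$\kappa(h\Lambda')\geqslant(1-\eps)\kappa(\Lambda')$. Indeed, suppose
that points $(x_0',x')=h(x_0,x)$ of $h\Lambda'$ satisfy
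$|x_0'|\to\infty$ with $|x_0'||x'|^d$ bounded. Then $x'\to0$, so
$x\to0$ and $x_0'/x_0\to b$. Thus $|x_0|\to\infty$ and
$|x_0'||x'|^d\geqslant(1-\eps-o(1))|x_0||x|^d$.

The set $U\Lambda'$ is open and nonempty, so it has positive measure.
By Fact~2 there are $s\geqslant0$, $|y'|<\eps/2$, and $g=u_zh\in U$
with $a_su_{y'}\Lambda=g\Lambda'$. For $y=y'-e^{-ms}z$ we get
$|y|<\eps$ and $a_su_y\Lambda=h\Lambda'$, which proves the lemma.
\end{proof}

We now attach a lattice to a source. Let
$H=\{x\in\RR^m:\sum_ix_i=0\}$. With respect to $\|\cdot\|_p$, the basis
$e_i-e_m$ $(i\leqslant d)$ of $\Z^m\cap H$ has Gram determinant
\begin{equation*}
\det\Big(\mathrm{diag}\big(p_1^{-1},\ldots,p_d^{-1}\big)
+p_m^{-1}\mathbf 1\mathbf 1^{\top}\Big)
=\frac{1+(p_1+\cdots+p_d)/p_m}{p_1\cdots p_d}=\frac1P\,.
\end{equation*}
Choose a linear map $J_p:H\to\RR^d$ with $|J_px|=P^{1/(2d)}\|x\|_p$.
Then $J_p(\Z^m\cap H)$ has covolume $1$, and hence
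\begin{equation*}
\Lambda_p=\Big\{\big(t,\,J_p(f-tp)\big):\ f\in\Z^m,\
t=\sum_if_i\Big\}\in X .
\end{equation*}
By \eqref{eq:Rg},
\begin{equation}
\kappa(\Lambda_p)=\liminf_{t\to\infty}\,
t^m\,\big(2R_p(t)\big)^{d/2}P^{1/2}.\label{eq:kappa}
\end{equation}
Inequality \eqref{eq:main} says that the expression under the lower
limit is less than $(2c)^{d/2}$. It is therefore enough to prove that
\begin{equation}
\sup_{p\in\mathcal O}\kappa(\Lambda_p)=\theta_d\quad
\text{for every nonempty open set $\mathcal O$ of sources.}
\label{eq:sup}
\end{equation}

Lemma~2 with $\Lambda=\Z^m$ and $\Lambda'=\Lambda_p$ gives
$\kappa(\Lambda_p)\leqslant\theta_d$. For the other direction, fix
$p^0\in\mathcal O$ and write $J=J_{p^0}$. If $p=p^0-J^{-1}y$, then
\begin{equation}
u_y\Lambda_{p^0}=\Big\{\big(t,\,J(f-tp)\big):\ f\in\Z^m,\
t=\sum_if_i\Big\}.\label{eq:shift}
\end{equation}
As $y\to0$, we have $p\in\mathcal O$ and $|J_px|/|Jx|\to1$ uniformly in
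$x\in H\setminus\{0\}$. Hence
$\kappa(\Lambda_p)\geqslant(1-o(1))\,\kappa(u_y\Lambda_{p^0})$. Now
apply Lemma~2 with $\Lambda=\Lambda_{p^0}$, $\Lambda'=u_\alpha\Z^m$ and
$\eps\to0$, and take the supremum over $\alpha$. This proves
\eqref{eq:sup}. The values of $c_2$ and $c_3$ follow from Fact~1.\qed

\subsection*{Theorem 3: the lower bound}
We need Minkowski's second theorem \cite[Ch.~VIII]{CasselsGN}.
\begin{fact}
The successive minima of a symmetric convex body $C\subset\RR^m$ with
respect to a lattice of covolume $1$ satisfy
$\lambda_1\cdots\lambda_m\vol(C)\leqslant2^m$.
\end{fact}

Set
\begin{equation*}
\ell=10m,\qquad\sigma=\frac1{8\ell}=\frac1{80m},\qquad
r(q)=\Big(\frac{\sigma}{V_d\,q^m}\Big)^{1/d}.
\end{equation*}
We shall find an $\alpha\in\RR^d$ such that
\begin{equation}
|\alpha-a/q|\geqslant r(q)\quad
\text{for all integers $q\geqslant1$ and all $a\in\Z^d$.}
\label{eq:goal}
\end{equation}
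This is the same as $V_d\,q\,|q\alpha-a|^d\geqslant\sigma$, so it gives
the lower bound in \eqref{eq:theta}.

We remove the forbidden balls in dyadic blocks of denominators. The key
point is that near any surviving point, the fractions that appear
$\ell$ blocks later have at most about their average density, and
$\ell$ is only linear in $m$.

\medskip\noindent\emph{Step 1: the sieve.}
For $j\geqslant0$, let $h_j$ be the largest integer power of $2$ that
does not exceed $r(2^{j+1})/d^{3/2}$. The unit ball contains a cube of
side $2/\sqrt d$, so $r(1)\leqslant\sqrt d/2$ and $h_j<1$. Divide
$[0,1)^d$ into half-open cubes of side $h_j$, called
\emph{$j$-cells}. These partitions are nested.

Let $E_j$ be the union of the $j$-cells that meet a closed ball with
center $a/q$ and radius $r(q)$, for some $a\in\Z^d$ and
$2^j\leqslant q<2^{j+1}$. Put
\begin{equation*}
G_j=[0,1)^d\setminus(E_0\cup\cdots\cup E_j),
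\end{equation*}
and $G_j=[0,1)^d$ for $j<0$. For $j\geqslant0$, the set $G_j$ is a
union of $j$-cells.

A $j$-cell has diameter at most $r(q)/d$ when $q<2^{j+1}$. So $E_j$ is
covered by the balls $B(a,q)$ with center $a/q$ and radius
$(1+1/d)\,r(q)$, where $2^j\leqslant q<2^{j+1}$. Their volumes satisfy
\begin{equation}
\vol B(a,q)\leqslant e\,\sigma\,q^{-m}.\label{eq:ball}
\end{equation}
We claim that for all $k\geqslant0$,
\begin{equation}
\vol(E_k\cap G_{k-\ell})\leqslant e\,\sigma\,\vol(G_{k-\ell}).
\label{eq:claim}
\end{equation}

For each $q$ there are $q^d$ balls modulo $\Z^d$. Therefore
$\vol(E_k)\leqslant e\sigma\sum_{2^k\leqslant q<2^{k+1}}q^{-1}
\leqslant e\sigma$, which proves \eqref{eq:claim} for $k<\ell$.

Now let $k\geqslant\ell$ and $j=k-\ell$. Fix a $j$-cell $I\subset G_j$
with center $\xi$ and side $h=h_j$, and write
\begin{equation*}
Q=2^{j+1},\qquad N=2^k=2^{\ell-1}Q,\qquad b=Q\,r(Q).
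\end{equation*}
It suffices to show that $\vol(E_k\cap I)\leqslant e\sigma h^d$.

\medskip\noindent\emph{Step 2: a small fundamental domain.}
Consider the lattice and the cylinder
\begin{equation*}
\Lambda=\{(q,\,a-q\xi):q\in\Z,\ a\in\Z^d\},\qquad
C=\{|x_0|\leqslant Q,\ |x|\leqslant b\}.
\end{equation*}
The lattice has covolume $1$, and $\vol(C)=2QV_db^d=2\sigma$. We show
that $\lambda_m\leqslant2^d/\sigma$.

Suppose first that $b\leqslant1$. Since $\xi\in G_j$, lattice points
with $0<|q|<Q$ have $|a-q\xi|>|q|\,r(|q|)>b$. Nonzero lattice points
with $q=0$ have $|a|\geqslant1\geqslant b$. So the interior of $C$
contains no nonzero lattice point, that is, $\lambda_1\geqslant1$.
Fact~3 then gives $\lambda_m\leqslant2^m/(2\sigma)=2^d/\sigma$.

If $b>1$, the independent lattice vectors $(0,e_1),\ldots,(0,e_d)$ and
$(1,-\xi)$ lie in $\sqrt d\,C$. Thus
$\lambda_m\leqslant\sqrt d\leqslant2^d/\sigma$ in this case too.

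Take $m$ independent lattice vectors in $\lambda_mC$. The centered
parallelepiped that they span lies in $KC$, where
\begin{equation*}
K=\frac m2\cdot\frac{2^d}\sigma=40\,m^2\,2^d .
\end{equation*}
Its translates by $\Lambda$ cover $\RR^m$. Hence $\Lambda$ has a
measurable fundamental domain $F\subset KC$, of volume $1$.

\medskip\noindent\emph{Step 3: counting fractions.}
Let $\eps=1/(32m)$. Then
\begin{equation}
4\,d^{3/2}K\leqslant\eps N/Q.\label{eq:room}
\end{equation}
Indeed, \eqref{eq:room} is equivalent to
$10240\,d^{3/2}m^32^d\leqslant2^{10+10d}$. Since $d<m\leqslant2^d$, the
left side is at most $2^{13.5+5.5d}$, which suffices for $d\geqslant1$.

By the choice of $h$ we have $r(Q)<2d^{3/2}h$. Together with
\eqref{eq:room}, this gives for all $q\geqslant N$:
\begin{equation}
KQ\leqslant\eps q,\qquad Kb\leqslant\frac{\eps qh}2,\qquad
\Big(1+\frac1d\Big)r(q)\leqslant2\,r(Q)\frac QN\leqslant\frac{\eps h}2 .
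\label{eq:three}
\end{equation}

Let $S$ be the set of pairs $(a,q)$ with $N\leqslant q<2N$ for which
$B(a,q)$ meets $I$. By the last inequality in \eqref{eq:three}, such a
pair has $|a-q\xi|_\infty\leqslant(1+\eps)qh/2$. By the first two
inequalities, every point $(x_0,x)$ of $(q,\,a-q\xi)+F$ then satisfies
\begin{equation*}
|x_0-q|\leqslant\eps q,\qquad
|x|_\infty\leqslant(1+2\eps)\frac{qh}2\leqslant(1+4\eps)\frac{x_0h}2 .
\end{equation*}
In particular, $q^{-m}\leqslant(1+\eps)^mx_0^{-m}$ on this translate of
$F$. The translates are disjoint and have volume $1$. Integrating over
them, we obtain
\begin{align*}
\sum_{(a,q)\in S}q^{-m}
&\leqslant(1+\eps)^m\int_{(1-\eps)N}^{2(1+\eps)N}
x_0^{-m}\big((1+4\eps)\,x_0h\big)^d\,dx_0\\
&=(1+\eps)^m(1+4\eps)^d\,h^d\,\ln\frac{2(1+\eps)}{1-\eps}\\
&\leqslant e^{5/32}\ln\Big(\frac{130}{63}\Big)\,h^d\;<\;h^d .
\end{align*}
By \eqref{eq:ball}, $\vol(E_k\cap I)\leqslant e\sigma h^d$. Summing
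over the cells $I\subset G_j$ proves \eqref{eq:claim}.

\medskip\noindent\emph{Step 4: some point survives.}
Following Peres and Schlag \cite{PS}, we show by induction that
\begin{equation}
\vol(G_k)\geqslant(1-1/\ell)\vol(G_{k-1}).\label{eq:ind}
\end{equation}
This is trivial for $k<0$. If it holds for all indices below $k$, then
\begin{equation*}
\vol(G_{k-1})\geqslant(1-1/\ell)^{\ell-1}\vol(G_{k-\ell})
\geqslant e^{-1}\vol(G_{k-\ell}).
\end{equation*}
Using \eqref{eq:claim} and $e^2<8$, we get
\begin{equation*}
\vol(G_{k-1}\setminus G_k)\leqslant\vol(E_k\cap G_{k-\ell})
\leqslant e^2\sigma\vol(G_{k-1})\leqslant\frac1\ell\vol(G_{k-1}),
\end{equation*}
which is \eqref{eq:ind}. The closures of the sets $G_k$ are therefore
nonempty, compact, and nested. Any point $\alpha$ common to them
satisfies \eqref{eq:goal}.\qed

\subsection*{Theorem 3: the upper bound}
Rational vectors contribute $0$ to $\theta_d$, so let
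$\alpha\notin\mathbb Q^d$. Define $\varrho$ by
$V_m\varrho^m=2^m\Delta_m$. Every lattice in $X$ has a nonzero vector
of length at most $\varrho$. Applied to $a_su_{-\alpha}\Z^m$, this
gives a nonzero integer pair $(q,a)$ with $q\geqslant0$ and
\begin{equation*}
(e^{-ds}q)^2+(e^s|a-q\alpha|)^2\leqslant\varrho^2 .
\end{equation*}
As $s\to\infty$ we have $|a-q\alpha|\to0$, which forces $q\to\infty$.
The centered cylinder of half-height $e^{-ds}q$ and radius
$e^s|a-q\alpha|$ lies in the ball of radius $\varrho$. Comparing
volumes gives $2V_d\,q\,|a-q\alpha|^d\leqslant2^m\Delta_m$, which
completes the proof of \eqref{eq:theta}.

\begin{fact}[Blichfeldt \cite{Blichfeldt}; Kabatiansky and Levenshtein
\cite{KL}]
For all $m$, $\Delta_m\leqslant\frac{m+2}2\,2^{-m/2}$. As $m\to\infty$,
$\Delta_m\leqslant2^{-(0.599+o(1))m}$.
\end{fact}
Since $V_d^{-2/d}=(1+o(1))\,m/(2\pi e)$ and $2^{0.802}<1.744$, the
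bounds \eqref{eq:cm} follow from \eqref{eq:theta}.\qed

\subsection*{Corollary 1}
Let $T(R)=2^{w_p(R)}$. By the definition of $w_p^*$,
\begin{equation*}
2^{m(w_p(R)-w_p^*(R))}=\frac{V_d}m\;T(R)^m(2R)^{d/2}P^{1/2}.
\end{equation*}
We show that the lower limit of $T(R)^m(2R)^{d/2}P^{1/2}$ as $R\to0$
is $\kappa(\Lambda_p)$. For rational $p$, both are $0$. Otherwise
$R_p(t)>0$ for all $t$, so $T(R)\to\infty$. The inequality
$R\geqslant R_p(T(R))$ and \eqref{eq:kappa} show that the lower limit
is at least $\kappa(\Lambda_p)$. The choice $R=R_p(t)$, for which
$T(R)\leqslant t$, shows that it is at most $\kappa(\Lambda_p)$.

The first assertion now follows from \eqref{eq:sup}. The bounds and
values of $\beta_m$ follow from \eqref{eq:theta}, Facts~1 and~4, and
the inequality $(m+2)/(4m)\leqslant1/2$.\qed

\subsection*{Theorem 4}
\begin{fact}[Siegel \cite{Siegel}; Rogers \cite{Rogers}]
Let $m\geqslant3$, and let $A$ be a bounded Borel subset of
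$\{x_0>0\}$. Under $\mu$, the number of primitive lattice points in $A$
has mean and variance both equal to $\vol(A)/\zeta(m)$.
\end{fact}

The cone $\Gamma(T,r)=\{0<x_0\leqslant T,\ |x|\leqslant rx_0\}$ has
volume $V_dr^dT^m/m$. A lattice that meets it does so in a primitive
point. By the Markov and Chebyshev inequalities, a $\mu$-random lattice
meets such a cone of volume $v$ with probability at most $v/\zeta(m)$,
and misses it with probability at most $\zeta(m)/v$. These two events
have $\mu$-null boundary, since almost no lattice has a nonzero point
on the boundary of the cone.

Fix $v>0$ and $0<\eps<1$, and put
\begin{equation*}
T_p=v^{1/m}2^{w_p^*(R)},\qquad r_p=P^{1/(2d)}\sqrt{2R}.
\end{equation*}
Then $\Gamma(T_p,r_p)$ has volume $v$. Let $A_v$ be the event
$w_p(R)\leqslant\log_2T_p$.

We use Lemma~1 and Pinsker's inequality, uniformly for $p$ in a compact
set of sources as $R\to0$. They show that $D(p\,||\,f/t)\leqslant R$
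implies $|J_p(f-tp)|\leqslant(1+o(1))\,tr_p$. They also show that
$|J_p(f-tp)|\leqslant(1-o(1))\,tr_p$, with $t=\sum_if_i>0$, implies
that all $f_i$ are positive and that $D(p\,||\,f/t)\leqslant R$.

Given a source $p^0$, write $T=T_{p^0}$, $r=r_{p^0}$, and
$y=J_{p^0}(p^0-p)$, and let
$\Gamma_\pm=\Gamma\big((1\pm\eps)T,(1\pm\eps)r\big)$. By
\eqref{eq:shift} and continuity, $p^0$ has a neighborhood $\mathcal O$
such that for all sufficiently small $R$ and all $p\in\mathcal O$,
\begin{equation*}
u_y\Lambda_{p^0}\text{ meets }\Gamma_-\ \Longrightarrow\ A_v
\ \Longrightarrow\ u_y\Lambda_{p^0}\text{ meets }\Gamma_+ .
\end{equation*}
Define $s$ by $e^{ms}r=1$, so that $s\to\infty$ as $R\to0$. The cones
$a_s\Gamma_\pm$ have slopes $1\pm\eps$ and volumes
$v_\pm=(1\pm\eps)^{m+d}v$, so they do not depend on $R$. For any Borel
set $B\subset\mathcal O$ of positive probability, Fact~2 now gives
\begin{equation*}
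\limsup_{R\to0}\Pr\{A_v\mid p\in B\}\leqslant\frac{v_+}{\zeta(m)},\qquad
\limsup_{R\to0}\Pr\{A_v^c\mid p\in B\}\leqslant\frac{\zeta(m)}{v_-}.
\end{equation*}
Up to a null set, the simplex is a countable disjoint union of such
sets $B$. We sum over them, using dominated convergence, and let
$\eps\to0$. Finally, we take $v=2^{-\lambda}$ in the first bound and
$v=2^\lambda$ in the second. The theorem follows, since
$\zeta(m)^{-1}+\zeta(m)<3$.\qed

\end{document}
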